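\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*)}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dtv}{d_{TV}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\Sp}{\mathbb S}
\newcommand{\F}{\mathcal F}
\newcommand{\Cr}{\mathcal C}
\newcommand{\Ham}{\mathcal H}
\newcommand{\B}{\mathbf B}
\newcommand{\eps}{\varepsilon}
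\newcommand{\loc}{\mathrm{loc}}

\title{Langevin-Simulated Annealing with rough multiplicative noise:\\ sharp Sobolev thresholds for dropping the correction term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the annealing equation $dY_t=-\sigma\sigma^\top\nabla V(Y_t)dt+a(t)\sigma(Y_t)dW_t$ in $\R^d$, $d\ge2$, with $a(t)=A\log^{-1/2}(t+e)$, and its Euler scheme with decreasing steps and stochastic gradients. The matrix $\sigma$ is bounded and elliptic but may be discontinuous. The correction term that makes the Gibbs measure invariant is omitted, as it usually is in practice. We determine exactly how much Sobolev regularity makes this omission harmless. If $\sigma\in W^{1,d-1}_\loc$, the algorithm finds the global minimum, and the critical value of $A$ is the same as for additive noise. If $\sigma\in W^{1,d}_\loc$ and the minimizer is unique and non-degenerate, it also tracks the Gibbs measure in total variation. Neither exponent can be lowered. Below $d-1$ the failure is complete: for every Morse potential and each of its local minima, there is a $\sigma$, smooth outside at most two arcs, for which the algorithm converges to that local minimum for all large $A$.
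\end{abstract}

\textbf{\textit{MSC Classification--}} 62L20, 60F10, 60J60, 65C30

\section{Introduction}

Langevin algorithms minimize a non-convex potential $V:\R^d\to\R$ by adding Gaussian noise to a gradient descent. The equation
$$dX_t=-\nabla V(X_t)dt+a\,dW_t$$
leaves invariant the Gibbs measure $\nu_a$, of density proportional to $e^{-2V/a^2}$. Simulated annealing lets the noise level decrease along $a(t)=A\log^{-1/2}(t+e)$. The process then finds the global minimum if $A^2>2E^\star$ and may fail if $A^2<2E^\star$, where $E^\star$ is the depth of the deepest non-global well \cite{hajek,chs,hks,ft}. See \cite{gm} for the recursive algorithm, \cite{marquez} for fluctuations and \cite{wz} for singular minima.

Practical versions use a preconditioner $P=\sigma\sigma^\top$ that depends on the position:
\begin{equation}\label{eq:Y}
dY_t=-(P\nabla V)(Y_t)dt+a(t)^2\Upsilon(Y_t)dt+a(t)\sigma(Y_t)dW_t .
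\end{equation}
At a fixed noise level, $\nu_a$ is invariant when the correction term is $\Upsilon=\frac12\operatorname{div}P$ \cite{mcf}. For $\sigma$ of class $C^2$ and $A$ large, Bras and Pag\`es studied the corrected equation and its Euler scheme, first in Wasserstein distance \cite{bp1} and then in total variation \cite{bp2}. They observed that the second problem is the more demanding one.

Two features of practice lie outside that theory. First, the correction is usually dropped \cite{li,bp3}, since $P$ is built from $\nabla V$ and its divergence requires second derivatives. Second, rules that normalize gradients or switch between metrics give a discontinuous $\sigma$. At fixed temperature, dropping the correction biases the invariant measure \cite{rn}. In annealing one expects no harm, because the missing term has the vanishing factor $a(t)^2$. For regular $\sigma$ this is supported by Freidlin--Wentzell theory, where the quasi-potential of \eqref{eq:Y} does not depend on $\sigma$ \cite{fw,kushner,hs}. Loss of Gibbs invariance in a smooth model of this kind is seen only in prefactors, see \cite{nectoux}.

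\medskip

This paper determines when the expectation is correct. Let $\Upsilon=0$ and $\sigma\in W^{1,p}_\loc$, and let $V$ be a Morse function with a unique global minimizer. There are three regimes, both for the equation and for its Euler scheme.
\begin{center}
\begin{tabular}{l|l|l}
 & limit of $Y_t$ & $\dtv(Y_t,\nu_{a(t)})\to0$\\ \hline
$p\ge d$ & the global minimizer, if $A^2>2E^\star$ & holds if $A^2>2E^\star$\\
$d-1\le p<d$ & the global minimizer, if $A^2>2E^\star$ & can fail for every $A$\\
$p<d-1$ & can be any local minimum, for all large $A$ & can fail
\end{tabular}
\end{center}
For $d=2$ the last line concerns $\sigma$ of bounded variation. Total variation therefore requires exactly one more unit of integrability than Wasserstein convergence. In the last regime, the omitted term changes the Arrhenius exponents themselves.

It is known that motion along a discontinuity has its own large deviation cost \cite{bde}, and that $W^{1,d}$ is a natural class for strong solvability \cite{krylov21}. We know of no earlier annealing theorem for uncorrected discontinuous preconditioners, and of no earlier occurrence of the threshold $d-1$ in metastability.

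\medskip

The proofs cannot use an explicit invariant measure, a spectral gap or Gaussian density bounds. Let $\eps=a^2/2$ be the temperature. For every measurable $\sigma$, $e^{V/\eps}$ is almost a martingale, so no preconditioner makes a climb cheaper than its Gibbs cost. The question is whether every saddle can still be reached at that cost. We follow a descent line backwards through about $1/\eps$ balls of radius of order $\eps$. A ball on which $\sigma$ is nearly constant is crossed at the Gibbs cost. Any other ball carries a mass of $|\nabla\sigma|^{d-1}$ at least of order $\eps$, so there are only $o(1/\eps)$ of them. A flux argument, in the spirit of the chain on critical points of \cite[Chapter 6]{fw}, then gives convergence.

For total variation we prove a regularization lemma at a fixed time for $\sigma\in W^{1,d}$. It uses the freezing method of Fournier--Printems and Debussche--Romito \cite{fp,dr}. The H\"older continuity that this method normally requires is replaced by an averaged form of it, which comes from a small ball estimate.

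For the counterexample we surround a local minimum by a wall across which mobility is low. A smooth closed wall is somewhere tangent to a level set of $V$, and it leaks there. Two conical points are enough to remove every tangency.

\medskip

Section \ref{sec:main} states the results. Section \ref{sec:meas} gives bounds valid for every measurable $\sigma$, and Section \ref{sec:trans} gives the lower bounds that need regularity. Convergence to the global minimum and convergence in total variation are proved in Sections \ref{sec:conv} and \ref{sec:tv}. Section \ref{sec:sharp} contains the counterexamples.

\bigskip

\textsc{Notations}

The closed ball of centre $x$ and radius $r$ is $\B(x,r)$, and $\Sp$ is the unit sphere of $\R^d$. For a ball $B$, $\sigma_B$ is the average of $\sigma$ over $B$, and $\osc(\sigma,B)$ is the average of $|\sigma-\sigma_B|$ over $B$. If $B$ has radius $r$ and $p\ge1$, the Poincar\'e inequality gives
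\begin{equation}\label{eq:poincare}
\osc(\sigma,B)^p\le Cr^{p-d}\int_B|\nabla\sigma|^p .
\end{equation}
We write $g_h$ for the density of $\mathcal N(0,hI_d)$, and $\dtv(\pi_1,\pi_2)=\sup_{|f|\le1}|\pi_1(f)-\pi_2(f)|$. Random vectors are identified with their laws in this notation. The positive constants $C$ and $c_0$ may change from line to line and never depend on $t$.

\section{Assumptions and main results}\label{sec:main}

\subsection{Assumptions}

Let $d\ge2$. We assume that $V$ is $C^2$ and coercive, and that
\begin{equation}\label{eq:HV}
\|\nabla^2V\|_\infty<\infty,\qquad\liminf_{|x|\to\infty}\frac{|\nabla V(x)|}{|x|}>0,\qquad\Cr:=\{\nabla V=0\}\text{ is finite.}
\end{equation}
We normalize $\min V=0$. Then $1+V$, $1+|x|^2$ and $1+|\nabla V|^2$ are comparable. Let $\Cr^\star=\argmin V$ and $\bar v=\max_\Cr V$. Let $H(x,y)$ be the smallest $h$ such that $x$ and $y$ lie in the same connected component of $\{V\le h\}$. The critical depth is
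$$E^\star=\max_{c\in\Cr}\ \min_{x^\star\in\Cr^\star}\big(H(c,x^\star)-V(c)\big).$$

The coefficients $\sigma:\R^d\to\mathcal M_d(\R)$ and $\Upsilon:\R^d\to\R^d$ are Borel and satisfy
\begin{equation}\label{eq:Hs}
\lambda I_d\le P:=\sigma\sigma^\top\le\Lambda I_d\quad\text{for some }0<\lambda\le\Lambda,\qquad\|\Upsilon\|_\infty<\infty .
\end{equation}
No relation between $\Upsilon$ and $\sigma$ is assumed. The main case is $\Upsilon=0$, and the corrected equation of \cite{bp1,bp2} is included. Set $b_a=-P\nabla V+a^2\Upsilon$ and $a(t)=A\log^{-1/2}(t+e)$. We let $Y$ be any weak solution of \eqref{eq:Y} with $Y_0=x_0\in\R^d$. Such solutions exist \cite[Section 2.6]{krylov}. For measurable coefficients they need not be unique \cite{nad}, and we never use uniqueness or the Markov property of $Y$.

Let $(\gamma_n)$ be positive non-increasing steps, let $\Gamma_n=\gamma_1+\dots+\gamma_n$, and assume
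\begin{equation}\label{eq:Hg}
\sum_n\gamma_n=\infty,\qquad\sum_n\gamma_n^2\log^2n<\infty,\qquad\sup_n\gamma_n/\gamma_{n+1}<\infty .
\end{equation}
This holds for $\gamma_n=\gamma_1n^{-\alpha}$ with $\alpha\in(1/2,1]$. The gradient noise is an i.i.d.\ sequence of measurable random fields $\zeta_n(x)$, independent of $W$, with
\begin{equation}\label{eq:Hz}
\E\zeta_1(x)=0,\qquad\E|\zeta_1(x)|^4\le C(1+|x|^4).
\end{equation}
The Euler scheme is defined by $\bar Y_0=x_0$ and, for $s\in[\Gamma_n,\Gamma_{n+1}]$,
\begin{equation}\label{eq:Ybar}
\bar Y_s=\bar Y_{\Gamma_n}+(s-\Gamma_n)\big(b_{a(\Gamma_n)}+\zeta_{n+1}\big)(\bar Y_{\Gamma_n})+a(\Gamma_n)\sigma(\bar Y_{\Gamma_n})(W_s-W_{\Gamma_n}).
\end{equation}

From now on \eqref{eq:HV}--\eqref{eq:Hz} are in force, and $X$ denotes either $Y$ or $\bar Y$. The set of observation times is $\T=\R^+$ for $Y$ and $\T=\{\Gamma_n\}$ for $\bar Y$. Limits as $t\to\infty$ are taken in $\T$.

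\subsection{Main results}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item Assume that $\sigma\in W^{1,d-1}_\loc$, or that $\sigma$ is continuous. If $A^2>2E^\star$, then
$$\E\dist(X_t,\Cr^\star)\to0 .$$
If $A^2<2E^\star$, then $\Pb(\liminf_t\dist(X_t,\Cr^\star)>0)>0$.
\item Assume that $\sigma\in W^{1,d}_\loc$, that $A^2>2E^\star$, and that $Q_i=\nabla^2V(x_i^\star)$ is positive definite at every $x_i^\star\in\Cr^\star$. Then there are probability vectors $(w_i(t))_i$ such that
$$\dtv\Big(X_t,\ \sum_iw_i(t)\,\mathcal N\big(x_i^\star,\tfrac12a(t)^2Q_i^{-1}\big)\Big)\to0 .$$
If the global minimizer is unique, then $\dtv(X_t,\nu_{a(t)})\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Assume moreover that $V$ is $C^\infty$ and that all its critical points are non-degenerate.
\begin{enumerate}
\item Let $m$ be any local minimum of $V$. There is a $\sigma$ satisfying \eqref{eq:Hs} such that
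$$X_t\to m\quad\text{in probability}$$
whenever $A^2>2(|\Cr|\bar v+2)$, for every $x_0$ and every bounded $\Upsilon$. This $\sigma$ equals $I_d$ outside a compact set and is $C^\infty$ outside at most two compact arcs. If $d\ge3$, it belongs to $W^{1,p}_\loc$ for every $p<d-1$. If $d=2$, it has bounded variation.
\item Let the global minimizer be unique, and let $F:\Sp\to(0,\infty)$ be smooth and not constant. Take $\Upsilon=0$ and $\sigma=F(\nabla V/|\nabla V|)^{1/2}I_d$, with $\sigma=I_d$ on $\Cr$. Then $\sigma\in W^{1,p}_\loc$ for every $p<d$, but there is no $A>0$ for which $\dtv(X_t,\nu_{a(t)})\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
A Lipschitz function of $\nabla V$, such as the memoryless RMSprop rule clipped to remain elliptic, falls under Theorem \ref{thm:main}(b). For a Morse potential, a Lipschitz function of the direction $\nabla V/|\nabla V|$ falls under Theorem \ref{thm:main}(a). Such scale-invariant rules thus optimize correctly but need not sample correctly. Rules that jump across a hypersurface belong to neither class, and Theorem \ref{thm:sharp}(a) shows that a jump can already be fatal in the plane.

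Unlike \cite{bp1,bp2}, we assume that $\Cr$ is finite and we give no rate of convergence. We do not identify the weights $w_i(t)$. They cannot be expected to be the Gibbs weights: for $P=sI_d$ and $\Upsilon=0$, the invariant measure at a fixed noise level is proportional to $s^{-1}\nu_a$.
\end{remark}

\subsection{Time windows and reductions}\label{subsec:red}

Replacing $\sigma$ by $P^{1/2}$ changes neither the possible laws of $X$ nor the regularity assumptions, so we take $\sigma$ symmetric and positive. Then $\lambda I_d\le\sigma_B^2\le\Lambda I_d$ for every ball $B$. We write $\underline s$ for the last point of $\T$ in $[0,s]$, so that $\underline s=s$ when $X=Y$.

Given a large $t$, we set
$$\theta=A^2/2,\qquad\eps=a(t)^2/2,\qquad J=[t/2,2t].$$
Then $t+e=e^{\theta/\eps}$, and $a(s)^2=2\eps(1+O(\eps))$ for $s\in J$. Since $\gamma_n\Gamma_n\le\sum_k\gamma_k^2$, the steps in $J$ are $O(1/t)$, which is smaller than any power of $\eps$.

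All estimates below are for $t$ large and for time intervals contained in $J$. The letter $\tau$ denotes a stopping time with values in $\T\cap J$, and $\Pb_\tau=\Pb(\cdot\,|\F_\tau)$. Probabilities of events after $\tau$ are conditional on $\F_\tau$, and the bounds are uniform in $\tau$. ``With high probability'' means with probability tending to $1$, uniformly.

For the scheme, visits and exits refer to times in $\T$, and deterministic horizons are rounded up to $\T$. A step of size $\gamma$ made from a fixed compact set, without gradient noise, has length greater than $\eps$ with probability at most $C_k(\gamma/\eps)^k$, for every $k$. Summing over $J$, the probability that such a long step occurs is $o(e^{-M/\eps})$ for every $M$. We disregard this event.

\begin{lemma}\label{lem:red}
\begin{enumerate}
\item $\sup_{t\in\T}\E V(X_t)<\infty$.
\item Let $K$ be compact. Start the scheme at time $s\in\T$ from a point $x$, once with gradient noise and once without, and stop it when it leaves $K$. The total variation distance between the laws of the two sequences tends to $0$ as $s\to\infty$, uniformly in $x$.
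\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:red}. To study $X_t$, we assume from now on that $\zeta=0$ after time $t/2$, and we work conditionally on $\F_{t/2}$ on the event $\{V(X_{t/2})\le R_0\}$, with $R_0$ fixed. By \eqref{eq:conf} below, $X$ then stays in a compact set during $J$ with high probability. Lemma \ref{lem:red} and the limit $R_0\to\infty$ show that this is no loss of generality.

\section{Bounds for measurable $\sigma$}\label{sec:meas}

\subsection{Bounds in small time}

\begin{lemma}\label{lem:ito}
Let $dZ_s=\beta_sds+\alpha_sdW_s$ be an It\^o process with $|\beta|\le M$ and $M^{-1}I_d\le\alpha\alpha^\top\le MI_d$. The constants below depend only on $d$ and $M$, and in (c) also on $S$.
\begin{enumerate}
\item If $\psi$ is an $M$-Lipschitz path with $\psi(0)=Z_0$, then $\Pb(\sup_{s\le S}|Z_s-\psi(s)|<1)\ge e^{-CS}$.
\item There is $\kappa_0>0$ such that $\Pb(|Z_s-z|\le r)\le C(r^2/s)^{\kappa_0}$ for all $z\in\R^d$, $r>0$ and $s\in(0,1]$.
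\item Let $\tilde\sigma$ be Borel with $|\tilde\sigma|\le M$, and let $B$ be a ball of radius $R\ge1$. Then
$$\E\int_{s_1}^S\mathbf 1_B(Z_{\underline s})\,|\tilde\sigma(Z_{\underline s})-\tilde\sigma_B|^2ds\le CR\,\osc(\tilde\sigma,B)^{1/(d+1)}$$
in each of two cases. In the first, $\underline s=s$ and $s_1=0$. In the second, $\underline s$ refers to a grid $0=s_0<s_1<\cdots$ with non-increasing steps, on whose intervals $\alpha$ and $\beta$ are constant.
\end{enumerate}
\end{lemma}

These bounds are essentially classical and are proved in Appendix \ref{app:ito}. When the drift is bounded only up to a stopping time, we apply them to the process whose drift is switched off after that time.

The process $Z_s=X_{\tau+\eps s}/\eps$ has drift $b_a$ and diffusion coefficient $(\sqrt2+O(\eps))\sigma$. Part (a) therefore gives the following statement.

\begin{lemma}[Straight moves]\label{lem:move}
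Let $X_\tau$ and $y$ lie in a fixed compact set, and let $\ell\ge\max(|y-X_\tau|,\eps)$. With probability at least $e^{-C\ell/\eps}$, $X$ stays within $\eps$ of the segment $[X_\tau,y]$ during $[\tau,\tau+\ell]$, and $|X_{\tau+\ell}-y|\le\eps$.
\end{lemma}

\subsection{Exponential supermartingales}

We call $U:\R^d\to\R$ semiconcave if $U-C|x|^2$ is concave for some $C$. Such a function is locally Lipschitz, and we define almost everywhere
$$\Ham_U=\langle\nabla U,P(\nabla U-\nabla V)\rangle .$$
For every $\sigma$ we have $\Ham_V=0$ and $\Ham_{V/2}\le-\lambda|\nabla V|^2/4$.

\begin{proposition}\label{prop:lyap}
\begin{enumerate}
\item For fixed $T$ and $h$, $\ \Pb_\tau(V(X)\text{ reaches }h\text{ within time }T)\le Ce^{(V(X_\tau)-h)/\eps}$.
\item Given a compact set $K$ and $\rho,M>0$, there is $T$ such that
$$\Pb_\tau\big(X\in K\text{ and }\dist(X,\Cr)>\rho\text{ throughout }[\tau,\tau+T]\big)\le e^{-M/\eps}.$$
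\item Let $U\ge V/2$ be semiconcave, and let $K$ be a component of $\{U\le u_1\}$ that meets $\Cr$. Assume $\Ham_U\le-c_0|\nabla V|^2$ a.e.\ on $K$, and put $u_0=\max_{K\cap\Cr}U$. For every $\eta>0$, if $X_\tau\in K$, then uniformly in $S$,
$$\Pb_\tau(X\text{ leaves }K\text{ within time }S)\le e^{-(u_1-\eta)/\eps}\big(e^{U(X_\tau)/\eps}+Se^{u_0/\eps}\big).$$
\end{enumerate}
\end{proposition}

\begin{proof}
Let $U$ be semiconcave and $F=e^{U/\eps}$. We claim that, until $X$ leaves a given compact set,
\begin{equation}\label{eq:super}
F(X_s)-\int_\tau^s\big[(\Ham_U/\eps+C)F\big](X_{\underline u})\,du,\quad s\in\T,\quad\text{is a supermartingale.}
\end{equation}
For $Y$ and smooth $U$ this is It\^o's formula, since $a(u)^2=2\eps(1+O(\eps))$. The constant involves only a local bound on $\nabla U$ and an upper bound on $\nabla^2U$. For general $U$ we mollify and pass to the limit. This is allowed because, by Krylov's estimate \eqref{eq:krylov}, $Y$ spends no time in a Lebesgue-null set.

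The scheme has a density, so it is almost surely at a point $x$ where $U$ is differentiable and where a given a.e.\ inequality holds. Its next increment is $\Delta=\gamma b_a(x)+a\sqrt\gamma\,\sigma(x)\xi$ with $\xi\sim\mathcal N(0,I_d)$. We have $U(x+\Delta)\le U(x)+\langle\nabla U(x),\Delta\rangle+C|\Delta|^2$, and
$$\E e^{\langle w,\xi\rangle+C\gamma|\xi|^2}=(1-2C\gamma)^{-d/2}e^{|w|^2/(2-4C\gamma)}.$$
With $w=a\sqrt\gamma\,\sigma\nabla U/\eps$, this gives $\E F(x+\Delta)\le F(x)\exp(\gamma(\Ham_U(x)/\eps+C))$. Since $\gamma/\eps^2\to0$, \eqref{eq:super} follows.

For (a), take $U=V$: the process $e^{V(X_s)/\eps-Cs}$, stopped at level $h$, is a supermartingale. For (b), take $U=V/2$. On the set under consideration $\Ham_U/\eps+C\le-c_0/\eps$, so the probability is at most $e^{(\max_KV-c_0T)/\eps}$. For (c), the integrand in \eqref{eq:super} is non-positive on $K$ outside any fixed neighbourhood of $K\cap\Cr$. It is therefore at most $e^{(u_0+\eta/2)/\eps}$ on $K$. At the exit time $U\ge u_1-C\eps$, and optional stopping concludes.
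\end{proof}

Apply (c) with $U=V/2$, $S\le2t$ and $u_1$ large. For $L$ large enough, depending on $R_0$, we obtain
\begin{equation}\label{eq:conf}
\Pb\big(V(X)\le L\text{ throughout }J\big)\to1 .
\end{equation}

\section{Transitions between critical points}\label{sec:trans}

\subsection{Following a descent line in both directions}

In this subsection $K=\{V\le\bar v\}$.

\begin{lemma}\label{lem:block}
There is $C$ such that, for every $S\ge2$, there are $R\ge2$ and $\kappa>0$ with the following property. Let $x\in K$ and $B=\B(x,R\eps)$, and assume $\osc(\sigma,B)\le\kappa$. Put $v=\sigma_B^2\nabla V(x)$ and $x'=x-S\eps v$. Then, in time $S\eps$ and without leaving $B$, the process $X$ goes
\begin{itemize}
\item from any point of $\B(x,\eps)$ to $\B(x',\eps)$ with probability at least $S^{-C}$;
\item from any point of $\B(x',\eps)$ to $\B(x,\eps)$ with probability at least $S^{-C}e^{-S\langle v,\nabla V(x)\rangle}$.
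\end{itemize}
\end{lemma}

\begin{proof}
Let $Z_s=(X_{\tau+\eps s}-x)/\eps$. Let $\widehat Z_s=Z_0-sv+\sqrt2\,\sigma_B\widetilde W_s$, where $\widetilde W$ is the rescaled Brownian motion driving $Z$. The density of $\widehat Z_S$ at $z$ is at least
$$c_0S^{-d/2}\exp\Big(-\frac{|\sigma_B^{-1}(z-Z_0+Sv)|^2}{4S}\Big).$$
In the first case, take $|z+Sv|\le1/2$; the exponent is $O(1)$. In the second case, take $|z|\le1/2$. Then $z-Z_0+Sv=2Sv+O(1)$, and the exponent is $-S\langle v,\nabla V(x)\rangle+O(1)$. So $\widehat Z_S$ ends within $1/2$ of its target with at least twice the announced probability, for a suitable $C$. In particular this probability is at least some $p(S)>0$.

Choose $R$ so that $\sup_{s\le S}|\widehat Z_s|>R-1$ has probability at most $p(S)/4$. Up to the exit time $\vartheta$ of $Z$ from $\B(0,R)$, the coefficients of $Z$ and $\widehat Z$ differ by at most $C(|\sigma-\sigma_B|+R\eps)$, with $\sigma$ evaluated at the last observed position. The first step of the rescaled scheme has size $o(1)$, so Lemma \ref{lem:ito}(c) gives
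$$\E\sup_{s\le S\wedge\vartheta}|Z_s-\widehat Z_s|^2\le C(S,R)\big(\kappa^{1/(d+1)}+o(1)\big).$$
Choose $\kappa$ so that $\sup_{s\le S\wedge\vartheta}|Z_s-\widehat Z_s|>1/2$ has probability at most $p(S)/4$. Outside these two events, $\vartheta>S$ and $|Z_S-\widehat Z_S|\le1/2$.
\end{proof}

Fix $\rho>0$ and $S\ge2$, with the corresponding $R$ and $\kappa$. The \emph{descent polygon} from $y\in K$ has vertices
$$x_0=y,\qquad x_{j+1}=x_j-S\eps v_j,\qquad v_j=\sigma_{B_j}^2\nabla V(x_j),\qquad B_j=\B(x_j,R\eps).$$
It stops at the first index $n$ such that $\dist(x_n,\Cr)\le2\rho$. Before that, $|\nabla V(x_j)|$ is bounded below in terms of $\rho$. Hence, for small $\eps$, $V$ decreases along the polygon, and
\begin{equation}\label{eq:drop}
V(x_j)-V(x_{j+1})=S\eps\langle v_j,\nabla V(x_j)\rangle+O(S^2\eps^2)\ge c_0(\rho)S\eps .
\end{equation}
Thus $n\le T_\rho/(S\eps)$, where $T_\rho$ does not depend on $S$. The polygon is defined for every measurable $\sigma$.

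\begin{proposition}\label{prop:poly}
Let $\eta,\rho>0$ and let $S$ be large enough. Let $K'$ be a compact set in a neighbourhood of which $\sigma$ is of class $W^{1,d-1}$, or continuous. Consider a part $x_i,\dots,x_k$ of a descent polygon, contained in $K'$. Within time $T_\rho+1$, and staying at distance $O(\eps)$ from this part, $X$ goes
\begin{itemize}
\item from any point of $\B(x_i,\eps)$ to $\B(x_k,\eps)$ with probability at least $e^{-\eta/\eps}$;
\item from any point of $\B(x_k,\eps)$ to $\B(x_i,\eps)$ with probability at least $e^{-(V(x_i)-V(x_k)+\eta)/\eps}$.
\end{itemize}
\end{proposition}

\begin{proof}
Call an index $j\in[i,k)$ bad if $\osc(\sigma,B_j)>\kappa$, and let $n_b$ be the number of bad indices. If $\sigma$ is continuous, then $n_b=0$ for small $\eps$.

In the Sobolev case, note that $|V(x_j)-V(x_{j'})|\le CR\eps$ whenever $B_j$ meets $B_{j'}$. By \eqref{eq:drop}, the overlap of the balls is bounded independently of $\eps$. Summing \eqref{eq:poincare} with $p=d-1$ gives
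$$n_b\,\kappa^{d-1}\le\frac{C(\rho,R)}{\eps}\int_{\bigcup_jB_j}|\nabla\sigma|^{d-1}.$$
The union has volume $O(\eps^{d-1})$, so the integral tends to $0$, uniformly over polygons. Hence $n_b=o(1/\eps)$.

Cross each bad segment by Lemma \ref{lem:move}. This takes time $CS\eps$ and succeeds with probability at least $e^{-CS}$. Cross the other segments by Lemma \ref{lem:block}. The total time is at most $T_\rho+o(1)$. The downward probability is at least
$$S^{-Cn}e^{-CSn_b}\ge\exp\Big(-\frac1\eps\Big(CT_\rho\frac{\log S}{S}+o(1)\Big)\Big).$$
Upwards there is an additional factor, which is at least $\exp(-S\sum_j\langle v_j,\nabla V(x_j)\rangle)$. By \eqref{eq:drop}, this equals $\exp(-(V(x_i)-V(x_k))/\eps+O(1))$. It suffices to take $CT_\rho\log S/S\le\eta/2$.
\end{proof}

\subsection{The graph of critical points}\label{subsec:graph}

Every component of a set $\{V<h\}$ contains a critical point, so there are finitely many components. Let $\eta>0$ be small enough that the balls $\B(c,4\eta)$, $c\in\Cr$, are disjoint. For each $c\in\Cr$ and each component $O$ of $\{V<V(c)\}$ with $c\in\overline O$, choose a point $y(c,O)\in O\cap\B(c,\eta)$.

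Next choose $\rho\in(0,\eta)$ so small that, on every $\B(c',3\rho)$ with $c'\in\Cr$, the quantity $|V-V(c')|$ is smaller than
\begin{itemize}
\item $\eta$;
\item every positive difference of two critical values;
\item half of each number $V(c)-V(y(c,O))$.
\end{itemize}
Write $N_c=\B(c,\rho)$, and take $S$ as in Proposition \ref{prop:poly}. \emph{In what follows, the constant in a term $C\eta$ does not depend on $\eta$ or $\rho$.}

The descent polygon from $y(c,O)$ stays in $O$ and stops within $2\rho$ of some $c'\in\Cr$. The choice of $\rho$ forces $V(c')<V(c)$, and then $c'\in O$. We declare $\{c,c'\}$ to be an \emph{edge}. The resulting graph is deterministic, but it may depend on $\eps$.

\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item Two critical points in the same component of $\{V\le h\}$ are joined by a path of edges whose vertices all lie in that component.
\item Let $\{c,c'\}$ be an edge, taken in either order, whose polygon lies in a set $K'$ as in Proposition \ref{prop:poly}. If $X_\tau\in N_c$, then with probability at least
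$$\exp\big(-((V(c')-V(c))_++C\eta)/\eps\big),$$
$X$ reaches $N_{c'}$ in bounded time, visits no third ball $N_{c''}$, and stays in the component of $\{V\le\max(V(c),V(c'))+C\eta\}$ that contains $c$.
\item Let $\sigma$ be only measurable, and let $X_\tau$ lie in a fixed compact set. With probability at least $e^{-C\eta/\eps}$, $X$ reaches in bounded time a ball $N_c$ centred at a local minimum.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on the finitely many values $h=H(c,c')$. Let $G$ be the component of $\{V\le h\}$ containing $c$ and $c'$. A non-critical point at level $h$ lies in the closure of exactly one component of $\{V<h\}$. So $G$ is a finite union of closed sets of two kinds: closures $\overline O$ of components of $\{V<h\}$, and critical points at level $h$. Two distinct closures meet only at such critical points. Critical points in the same $O$ are joined by the induction hypothesis. A critical point at level $h$ in $\overline O$ has an edge to a critical point of $O$. Since $G$ is connected, the claim follows.

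(b) Move straight to the end of the polygon that lies near $c$, follow the polygon, and move straight to $c'$. By Lemma \ref{lem:move}, the two straight moves have probability at least $e^{-C\eta/\eps}$. Proposition \ref{prop:poly} handles the polygon. Its vertices before the last one are at distance greater than $2\rho$ from $\Cr$, so no third ball is visited.

(c) By Proposition \ref{prop:lyap}(a) and (b), with high probability $X$ enters some $N_c$ in bounded time. If $c$ is not a local minimum, move straight to some $y(c,O)$. By the same proposition, with high probability $X$ then enters a ball $N_{c'}$ in bounded time, before $V$ has risen by a quarter of $V(c)-V(y(c,O))$. This forces $V(c')<V(c)$. Repeat at most $|\Cr|$ times.
\end{proof}

\section{Convergence to the global minimum}\label{sec:conv}

In this section $\sigma\in W^{1,d-1}_\loc$, or $\sigma$ is continuous.

\subsection{Preliminary bounds}

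Let $L$ be a regular value of $V$, and let $G$ be a component of $\{V\le L\}$. Put $v_G=\min_GV$, $\Cr_G=\Cr\cap G$ and $\Cr_G^\star=\{c\in\Cr_G:V(c)=v_G\}$. For $c\in\Cr_G$ define
$$H_G(c)=\min_{c'\in\Cr_G^\star}H(c,c'),\qquad E(G)=\max_{c\in\Cr_G}\big(H_G(c)-V(c)\big).$$
Since $L$ is regular, $G\cap\{V<L\}$ is connected, and so $H_G(c)<L$.

\begin{proposition}\label{prop:well}
\begin{enumerate}
\item Let $q>E(G)$ and $\rho_0>0$. Suppose that $X_\tau\in G$ and $\tau+e^{q/\eps}\le t$. With high probability, before time $\tau+e^{q/\eps}$, $X$ either comes within $\rho_0$ of $\Cr_G^\star$ or leaves $G$.
\item Let $0<q<L-v_G$. There are $\rho,\delta,T>0$ with the following property. Suppose that $\dist(X_\tau,\Cr_G)\le\rho$ and $0\le t-\tau\le e^{q/\eps}$. With probability at least $1-e^{-\delta/\eps}$, $X$ stays in $G$ until a stopping time in $[t,t+T]$ at which again $\dist(X,\Cr_G)\le\rho$.
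\end{enumerate}
\end{proposition}

\begin{proof}
$\bullet$ \emph{The sequence of visited critical points.} Take $\eta$ and then $\rho$ small, as in Section \ref{subsec:graph}. In particular $N_c\subset G$ for $c\in\Cr_G$, and the other balls do not meet $G$. Let $T_1\ge1$ exceed the time in Lemma \ref{lem:graph}(b).

Suppose that $X_{\tau_0}\in N_{\xi_0}$ with $\xi_0\in\Cr_G$. Given $(\tau_n,\xi_n)$, let $\tau_{n+1}$ be the earlier of two times: the next visit to a ball $N_c$ with $c\ne\xi_n$, and the first visit to $N_{\xi_n}$ at or after $\tau_n+T_1$. Let $\xi_{n+1}$ be the centre of the ball visited. We kill the sequence, writing $\xi_{n+1}=\dagger$, if $X$ leaves $G$ first or if the step exceeds a duration $T_2$. By Proposition \ref{prop:lyap}(b), we can choose $T_2$ so that killing for the second reason has probability at most $e^{-(L+1)/\eps}$ at each step.

A path from $N_c$ to $N_{c'}$ must reach the level $H(c,c')-3\eta$. Hence, on $\{\xi_n=c\}$ and for $c'\in\Cr_G\setminus\{c\}$, Proposition \ref{prop:lyap}(a) and Lemma \ref{lem:graph}(b) give
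\begin{align}
\Pb_{\tau_n}(\xi_{n+1}=c')&\le e^{(V(c)-H(c,c')+C\eta)/\eps},\qquad\Pb_{\tau_n}(\xi_{n+1}=\dagger)\le e^{(V(c)-L+C\eta)/\eps},\label{eq:up}\\
\Pb_{\tau_n}(\xi_{n+1}=c')&\ge e^{(V(c)-\max(V(c),V(c'))-C\eta)/\eps}\quad\text{if }\{c,c'\}\text{ is an edge.}\label{eq:low}
\end{align}

$\bullet$ \emph{A flux inequality.} Let $\nu$ be a stopping index such that $\xi_n\ne\dagger$ and $\tau_n\le t$ for $n<\nu$. Set
$$f(c)=e^{V(c)/\eps}\,\E_{\tau_0}\#\{n<\nu:\xi_n=c\}.$$
We claim that
\begin{equation}\label{eq:flux}
f(c)\le e^{C\eta/\eps}\Big(\max_{\Cr_G^\star}f+e^{H_G(c)/\eps}\Big),\qquad c\in\Cr_G .
\end{equation}
By monotone convergence we may assume that $\nu$ is bounded. Let $\Cr_G^\star\subset D\subset\Cr_G$ with $c\notin D$. Let $h$ be the minimum of $H$ over $D\times(\Cr_G\setminus D)$, so that $h\le H_G(c)$. By Lemma \ref{lem:graph}(a), some edge joins a point $c''\in\Cr_G\setminus D$ to a point of $D$, with $V\le h$ at both ends.

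The number of jumps of $(\xi_n)_{n\le\nu}$ into $D$ exceeds by at most one the number of jumps from $D$ to $\Cr_G\setminus D$. Take expectations, using \eqref{eq:low} for the former and \eqref{eq:up} for the latter:
$$f(c'')\,e^{-(h+C\eta)/\eps}\le1+|\Cr|^2e^{-(h-C\eta)/\eps}\max_Df .$$
Start with $D=\Cr_G^\star$, add $c''$ to $D$, and repeat until $c$ has been added. This takes at most $|\Cr|$ rounds and proves \eqref{eq:flux}.

$\bullet$ \emph{Proof of (a).} Take $\rho\le\rho_0$. By Proposition \ref{prop:lyap}(b), with high probability $X$ leaves $G$ or enters some $N_c$ in bounded time. In the latter case, start the sequence there. Let $\nu$ be the first $n$ such that $\xi_n\in\Cr_G^\star\cup\{\dagger\}$ or $\tau_n>t$. Then $f=0$ on $\Cr_G^\star$, and \eqref{eq:flux} gives $\E\nu\le e^{(E(G)+C\eta)/\eps}$. For small $\eta$, we have $T_2\nu\le\frac12e^{q/\eps}$ with high probability. Killing by a long step has probability at most $e^{-(L+1)/\eps}\E\nu$, which tends to $0$ because $E(G)<L$.

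$\bullet$ \emph{Proof of (b).} Take $\tau_0=\tau$, and let $\nu$ be the first $n$ such that $\xi_n=\dagger$ or $\tau_n\ge t$. If $c\in\Cr_G^\star$, then $H(c,c')>V(c)$ for all $c'\ne c$. By \eqref{eq:up} with $\eta$ small, a step from $c$ returns to $c$ with probability at least $1/2$, and such a step lasts at least one unit of time. Hence $f(c)\le2(e^{q/\eps}+1)e^{v_G/\eps}$ on $\Cr_G^\star$. By \eqref{eq:up} and \eqref{eq:flux},
$$\Pb_\tau(\xi_\nu=\dagger)\le\sum_cf(c)e^{-(L-C\eta)/\eps}\le e^{C\eta/\eps}\Big(e^{(q+v_G-L)/\eps}+e^{(\max H_G-L)/\eps}\Big).$$
Both exponents are negative for small $\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

\begin{proof}
$\bullet$ \emph{The case $\theta>E^\star$.} For a regular value $L>0$, let $G_L$ be the union of the components of $\{V\le L\}$ that meet $\Cr^\star$. Let $E_L$ be the largest value of $E(G)$ over these components. Fix $\Delta>0$ smaller than every positive critical value. Then
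$$E_L\le\min\big(E^\star,(L-\Delta)_+\big).$$
Say that $L$ is \emph{attained} if, for some $q\in(E_L,\theta)$,
\begin{equation}\label{eq:attained}
\Pb\big(X\in G_L\text{ throughout }[t-e^{q/\eps},t]\big)\to1 .
\end{equation}
By \eqref{eq:conf} and $\theta>E^\star$, every large $L$ is attained.

Let $L$ be attained with exponent $q$, and let $L'\in(E_L,E_L+\Delta/2]$ be regular. Choose $E_L<q''<q'<\min(q,L')$. Apply Proposition \ref{prop:well}(a) at time $t-e^{q'/\eps}$ with exponent $q''$. With high probability, $X$ comes within any prescribed distance of $\Cr^\star$ before time $t-e^{q''/\eps}$. By Proposition \ref{prop:well}(b), with level $L'$ and exponent $q'$, it then stays in $G_{L'}$ until time $t$. Since $E_{L'}\le(L'-\Delta)_+\le E_L<q''$, the level $L'$ is attained.

We have $L'\le(L-\Delta)_++\Delta/2$. After finitely many rounds we reach an attained level with $E_L=0$. One more round shows that \emph{every $L\in(0,\Delta/2]$ is attained}. Hence $V(X_t)\to0$ in probability. Lemma \ref{lem:red}(a) provides uniform integrability, so $\E\dist(X_t,\Cr^\star)\to0$.

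$\bullet$ \emph{The case $\theta<E^\star$.} Let $m\in\Cr$ achieve the maximum defining $E^\star$. Take a regular value $L$ strictly between $V(m)+\theta$ and $V(m)+E^\star$. The component $G$ of $\{V\le L\}$ containing $m$ does not meet $\Cr^\star$, and $L-v_G>\theta$. Apply Proposition \ref{prop:well}(b) with some $q>\theta$, successively for $t=2^kt_0$, $k\ge1$. Given $X_{t_0}\in\B(m,\rho)$, the probability of ever leaving $G$ is at most $\sum_k(2^kt_0)^{-\delta/\theta}$. For large $t_0$ this is small. By Lemma \ref{lem:red}(b) with $K=G$, it remains small when the gradient noise is restored. Finally $\Pb(X_{t_0}\in\B(m,\rho))>0$, by Lemma \ref{lem:ito}(a) for $Y$ and by the Gaussian increment for $\bar Y$.
\end{proof}

\section{Convergence in total variation}\label{sec:tv}

Assume the hypotheses of Theorem \ref{thm:main}(b). Fix $x^\star\in\Cr^\star$, put $Q=\nabla^2V(x^\star)$, and rescale space only:
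$$Z_u=\frac{X_u-x^\star}{\sqrt\eps},\qquad\tilde\sigma(z)=\sigma(x^\star+\sqrt\eps z).$$
On $J$ we have
\begin{equation}\label{eq:Z}
dZ_u=\beta_udu+\alpha_u\tilde\sigma(Z_{\underline u})dW_u,\qquad|\beta_u|\le C(1+|Z_{\underline u}|),
\end{equation}
where $\alpha_u=\sqrt2+O(\eps)$ is a deterministic scalar. While $Z$ stays in a bounded set, $\beta_u=-\tilde\sigma^2(Z_{\underline u})QZ_{\underline u}+o(1)$. The $L^d$ norm of a gradient is scale invariant, so for every $R$,
\begin{equation}\label{eq:Ld}
\|\nabla\tilde\sigma\|_{L^d(\B(0,R))}=\|\nabla\sigma\|_{L^d(\B(x^\star,R\sqrt\eps))}\to0 .
\end{equation}

\subsection{Preliminary lemmas}

In the next two lemmas, $S\ge2$ and $R_1$ are fixed, and we condition on $\F_{t-S}$ on the event $\{|Z_{t-S}|\le R_1\}$. By \eqref{eq:Z}, $\E\sup_{[t-S,t]}|Z|^2\le C$. Moreover, the supremum of the increments of $Z$ over an interval of length $\ell\le1$ has second moment at most $C\ell$.

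\begin{lemma}[Regularization]\label{lem:reg}
Let $\chi:\R^d\to[0,1]$ be Lipschitz with compact support. There are $C,\kappa_1>0$ such that, for all large $t$, all $r\in(0,1]$ and all Borel $f$ with $|f|\le1$,
$$\big|\E\big[\chi(Z_t)\,(f-f*g_{r^2})(Z_t)\big]\big|\le Cr^{\kappa_1}.$$
\end{lemma}

\begin{proof}
Let $k_r=g_{r^2}-g_{r^2/4}$ and $\psi=\chi\cdot(f*k_r)$. It suffices to prove $|\E\psi(Z_t)|\le Cr^{\kappa_1}$ for small $r$. Indeed, if $\mu$ is the law of $Z_t$ weighted by $\chi$, this says that $\|\mu*k_r\|_{L^1}\le Cr^{\kappa_1}$. Then $\mu*g_{r^2/4^j}$ converges in $L^1$ as $j\to\infty$, necessarily to $\mu$, and we sum over $j$.

We have $|\psi|\le2$, and $\psi$ is $C/r$-Lipschitz and supported in a fixed ball $\B(0,R_2)$. Let $\delta>0$ be small, to be chosen in terms of $r$. If $\xi$ is Gaussian with density $p$ and covariance at least $\lambda\delta I_d$, then, since $\int k_r=0$,
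\begin{equation}\label{eq:gauss}
|\E\psi(\xi)|\le\|(\chi p)*k_r\|_{L^1}\le Cr\|\nabla(\chi p)\|_{L^1}\le Cr/\sqrt\delta .
\end{equation}
If $X=\bar Y$ and the last step before $t$ is at least $\delta$, then \eqref{eq:gauss} applies to $Z_t$ itself, given the previous position. We now exclude this case.

$\bullet$ \emph{Freezing.} Ratios of consecutive steps are bounded, so $\T$ meets $[t-C\ell,t-\ell]$ for every small $\ell\ge\delta$. Choose $s_{-1},s_1\in\T$ with
$$\sqrt\delta\le t-s_{-1}\le C\sqrt\delta,\qquad\delta\le t-s_1\le C\delta .$$
Let $s_0=s_1$ for $Y$, and let $s_0$ be the grid point preceding $s_1$ for $\bar Y$. Then $t-s_0\le C\delta$ and $s_0-s_{-1}\ge\sqrt\delta/2$. With $\kappa\in(0,1/4)$ to be chosen, put
$$R=\delta^{-\kappa},\qquad B=\B(Z_{s_0},R\sqrt\delta),\qquad Z'=Z_{s_1}+\tilde\sigma_B\int_{s_1}^t\alpha_udW_u .$$
Given $\F_{s_1}$, the vector $Z'$ is Gaussian and satisfies \eqref{eq:gauss}.

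Let $\Omega_0$ be the event that $Z$ stays in $B$ during $[s_0,t]$, and that $Z'$ and all the $Z_u$, $u\in[s_{-1},t]$, are within $1/2$ of $Z_{s_0}$. Then $\Pb(\Omega_0^c)\le C(R^{-2}+\sqrt\delta)$. On $\Omega_0$ we have $\psi(Z_t)=\psi(Z')=0$ unless the event
$$\Omega_1=\{|Z_u|\le R_2+1\text{ for all }u\in[s_{-1},s_0]\}\in\F_{s_0}$$
occurs. On $\Omega_1$, the drift is bounded until $Z$ leaves $B$. Apply Lemma \ref{lem:ito}(c) from time $s_0$, after rescaling space by $\sqrt\delta$ and time by $\delta$. With the It\^o isometry, this gives on $\Omega_1$
\begin{equation}\label{eq:freeze}
\E\big[|Z_t-Z'|\mathbf 1_{\Omega_0}\,\big|\,\F_{s_0}\big]\le C\delta+C\sqrt{R\delta}\ \osc(\tilde\sigma,B)^{1/(2d+2)}.
\end{equation}

$\bullet$ \emph{Averaging the oscillation.} Use \eqref{eq:poincare} with $p=d$, Fubini's theorem, Lemma \ref{lem:ito}(b) on $[s_{-1},s_0]$, and \eqref{eq:Ld}:
$$\E\big[\osc(\tilde\sigma,B)^d\mathbf 1_{\Omega_1}\big]\le C\int_{\B(0,R_2+2)}|\nabla\tilde\sigma(z)|^d\,\Pb\big(|Z_{s_0}-z|\le R\sqrt\delta,\ \Omega_1\big)dz\le C(R^2\sqrt\delta)^{\kappa_0}.$$
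Insert this in \eqref{eq:freeze} by Jensen's inequality. If $\kappa$ is small enough, there is $\kappa'>0$ such that $\E[|Z_t-Z'|\mathbf 1_{\Omega_0\cap\Omega_1}]\le C\delta^{1/2+2\kappa'}$. In all cases, therefore,
$$|\E\psi(Z_t)|\le C\big(r/\sqrt\delta+\delta^{1/2+2\kappa'}/r+\delta^{2\kappa}\big).$$
We conclude by choosing $\delta$ such that $r=\delta^{1/2+\kappa'}$.
\end{proof}

\begin{lemma}\label{lem:OU}
Let $\pi=\mathcal N(0,Q^{-1})$. Given $R_1$ and $\eta>0$, for every large enough $S$ the conditional law of $Z_t$ satisfies $\dtv(Z_t,\pi)\le8\eta$ for all large $t$.
\end{lemma}

\begin{proof}
For a constant symmetric positive matrix $\bar\sigma$ with $\lambda I_d\le\bar\sigma^2\le\Lambda I_d$, consider
$$d\widehat Z_u=-\bar\sigma^2Q\widehat Z_udu+\sqrt2\,\bar\sigma\,dW_u,\qquad\widehat Z_{t-S}=Z_{t-S}.$$
Its invariant law is $\pi$. Differentiating $\langle z,Qz\rangle$ along the linear flow shows that $\|e^{-S\bar\sigma^2Q}\|\le Ce^{-c_0S}$, uniformly in $\bar\sigma$. The mean and covariance of the Gaussian vector $\widehat Z_t$ thus converge to those of $\pi$ as $S\to\infty$. Fix $S$ such that $\dtv(\widehat Z_t,\pi)\le\eta$ for every such $\bar\sigma$.

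Choose $\chi$ such that $1-\chi$ has mean at most $\eta$ under $\pi$ and under the law of $Z_t$. Then choose $r$ such that the error in Lemma \ref{lem:reg} is at most $\eta$, and the analogous error for $\pi$ as well. For $|f|\le1$, the function $\phi=\chi\cdot(f*g_{r^2})$ is bounded by $1$ and is $C/r$-Lipschitz, and
$$|\E f(Z_t)-\pi(f)|\le5\eta+|\E\phi(Z_t)-\E\phi(\widehat Z_t)|.$$
Choose $R$ such that the exit time $\vartheta$ of $Z$ from $B=\B(0,R)$ satisfies $\Pb(\vartheta\le t)\le\eta$, and take $\bar\sigma=\tilde\sigma_B$. By \eqref{eq:poincare} and \eqref{eq:Ld}, $\osc(\tilde\sigma,B)\to0$. The steps also tend to $0$. Lemma \ref{lem:ito}(c) and Gronwall's lemma then give $\E|Z_{t\wedge\vartheta}-\widehat Z_{t\wedge\vartheta}|^2\to0$. So the last term above is at most $2\eta+o(1)$, uniformly in $f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

\begin{proof}
Take $L$ so small that each component $G$ of $G_L$ contains a single minimizer $x^\star$, and that $V$, $|\nabla V|^2$ and $|x-x^\star|^2$ are comparable on $G$. By \eqref{eq:attained}, for some $q>0$, with high probability $X$ stays in a single such $G$ throughout $[t-e^{q/\eps},t]$.

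On $G$, the drift of $V(X)$ is at most $-c_0V+C\eps$. This follows from It\^o's formula for $Y$, and from Taylor's formula and $\gamma\le\eps$ for $\bar Y$. Hence, for fixed $S$ and large $t$,
$$\E\big[V(X_{t-S});\ X\in G\text{ throughout }[t-e^{q/\eps},t-S]\big]\le C\eps,$$
where $C$ does not depend on $S$. So with probability at least $1-C/R_1^2-o(1)$, $X_{t-S}$ lies within $R_1\sqrt\eps$ of some $x_i^\star$. Apply Lemma \ref{lem:OU} on each of these disjoint events. The law of $X_t$ is then within $8\eta+C/R_1^2+o(1)$ of a mixture of the laws $\mathcal N(x_i^\star,\eps Q_i^{-1})$. Since $\eta$ and $R_1$ are arbitrary, the first claim follows.

If $x^\star$ is the only global minimizer, then $V\ge c_0|x-x^\star|^2$ on $\R^d$. Dominated convergence for the rescaled densities gives
\begin{equation}\label{eq:laplace}
\dtv\big(\nu_{a(t)},\mathcal N(x^\star,\eps Q^{-1})\big)\to0,
\end{equation}
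which proves the second claim.
\end{proof}

\section{Sharpness of the two thresholds}\label{sec:sharp}

\subsection{A wall that is nowhere tangent to the level sets}

Let $V$ be as in Theorem \ref{thm:sharp}, and let $m$ be a local minimum. Set
$$D=|\Cr|\bar v+1,\qquad u_1=\bar v/2+D+2 .$$
We construct $\sigma$ and a function $U$ to which Proposition \ref{prop:lyap}(c) applies.

\medskip
$\bullet$ \emph{Coordinates.} By the Morse lemma, there are charts in which $V=V(m)+|y|^2$ near $m$, and $V=V(z)-|y|^2$ near each local maximum $z$. Choose a Riemannian metric that is Euclidean in these charts and standard outside a compact set. Its ascending gradient lines leave $m$ along rays, indexed by $\omega\in\Sp$. Let $\Phi(v,\omega)$ be the point at level $v$ on the line $\omega$.

For the ascending flow, the stable manifold of a critical point that is not a local maximum has measure zero. Hence some line $\omega_0$ converges to a local maximum $z$ (\emph{first case}) or goes to infinity (\emph{second case}). Put $v^-=V(m)$. Put $v^+=V(z)$ in the first case and $v^+=2u_1+3$ in the second. In the second case, every mention of $z$ below is to be ignored.

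Fix $h>0$ with $4h<v^+-v^-$, small enough that the charts at $m$ and $z$ contain $\{|y|^2\le2h\}$. Let $O_m$ and $O_z$ be the sets $\{|y|^2<2h\}$ in these charts. Let $\ell(\omega)\in[0,\pi]$ be the spherical distance from $\omega$ to $\omega_0$. Take $r\in(0,\pi/4)$ so small that all lines with $\ell\le4r$ converge to $z$ (first case) or pass the level $v^+$ (second case).

In the first case, the direction of arrival at $z$ is a smooth embedding $\iota$ of the disc $\{\ell\le4r\}$ into $\Sp$. By the disc theorem \cite{palais}, any such embedding extends to a diffeomorphism of $\Sp$. We use this extension to define $\Phi(v,\omega)$, for $v\in(v^+-2h,v^+)$ and every $\omega$, as the point $y=\sqrt{v^+-v}\,\iota(\omega)$ of $O_z$. Then $\Phi$ is a diffeomorphism from
$$\Omega=\big((v^-,v^-+2h)\times\Sp\big)\cup\big((v^-,v^+)\times\{\ell<4r\}\big)\cup\big((v^+-2h,v^+)\times\Sp\big)$$
onto an open set without critical points, and $V(\Phi(v,\omega))=v$. The third piece of $\Omega$ is omitted in the second case.

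\medskip
$\bullet$ \emph{The function $U$.} Let $k:[v^-,v^+]\to[0,\pi]$ be smooth, equal to $\pi$ near $v^-$, non-increasing on $[v^-,v^-+h]$, and zero afterwards. In the first case we modify it on $[v^+-h,v^+]$ so that it rises monotonically and equals $\pi$ near $v^+$. Define
$$\psi(\Phi(v,\omega))=\ell(\omega)-k(v).$$
Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $(-\infty,r]$ and $\chi=1$ on $[2r,\infty)$. Let $\chi_1:\R\to[0,1]$ be smooth, equal to $1$ on $[r,2r]$, and supported in $(r/2,3r)$.

Put $\phi=\chi(\psi)$ and $\phi_1=\chi_1(\psi)$ on $\Phi(\Omega)$. Set $\phi=0$ at $m$ and $z$, and $\phi=1$ at all remaining points. Set $\phi_1=0$ outside $\Phi(\Omega)$. In the second case, multiply $\phi$ and $\phi_1$ by a smooth cutoff in $V$, equal to $1$ on $\{V\le2u_1+1\}$ and to $0$ on $\{V\ge2u_1+2\}$. These extensions create no singularity. Indeed $\psi\le0$ near $m$ and $z$, and $\psi>3r$ near the rest of the boundary of $\Phi(\Omega)$, apart from the top of the tube, which the cutoff removes.

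The \emph{wall} is the compact set $\Sigma=\{r/2\le\psi\le3r,\ V\le2u_1+2\}$. On $\Sigma$ we have $\ell\ge r/2$. So $\psi$ is smooth there, except on $\Sigma_0=\Sigma\cap\{\omega=-\omega_0\}$. This set consists of one compact arc in $O_m$ and one in $O_z$, both inside $\{|y|^2\le h\}$. Near $\Sigma_0$, in normal coordinates $w\in\R^{d-1}$ on $\Sp$ centred at $-\omega_0$,
\begin{equation}\label{eq:cone}
\psi=\pi-|w|-k(V)=\min_{|n|=1}\big(\pi-\langle n,w\rangle-k(V)\big).
\end{equation}
Since $\chi$ is non-decreasing, $\phi$ is locally a minimum of functions that are uniformly bounded in $C^2$. It is also constant outside a compact set. Therefore
$$U=V/2+(u_1+1)\phi$$
is semiconcave. Let $K$ be the component of $\{U\le u_1\}$ containing $m$. Then $K\subset\{V\le2u_1\}\cap\{\phi<1\}$. So $K$ contains no critical point other than $m$ and $z$, and near these two points $U=V/2$.

\medskip
$\bullet$ \emph{The matrix $\sigma$.} The spherical gradient of $\ell$ has norm one. Hence, on $\Sigma\setminus\Sigma_0$, the component of $\nabla\psi$ tangent to the level sets of $V$ is bounded below, while $|\nabla\psi|$ is bounded above. The unit vector $n=\nabla\psi/|\nabla\psi|$ therefore satisfies
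\begin{equation}\label{eq:angle}
|\nabla V|^2-\langle n,\nabla V\rangle^2\ge c_1>0\quad\text{on }\Sigma\setminus\Sigma_0 .
\end{equation}
For $\delta\in(0,1)$, define
$$\sigma=I_d-(1-\sqrt\delta)\,\phi_1\,nn^\top\ \text{ on }\Sigma\setminus\Sigma_0,\qquad\sigma=I_d\ \text{ elsewhere.}$$
Then $\delta I_d\le P\le I_d$, and $\sigma$ is smooth outside $\Sigma_0$. By \eqref{eq:cone}, $|\nabla\sigma|\le C/|w|$ near $\Sigma_0$. If $d\ge3$, it follows that $\sigma\in W^{1,p}_\loc$ for every $p<d-1$. If $d=2$, then $w/|w|$ is locally constant, so $\nabla\sigma$ is bounded outside the arcs and $\sigma$ has bounded variation.

At points of $K\setminus\Sigma_0$ where $\nabla\phi=0$, we have $\Ham_U\le-\delta|\nabla V|^2/4$. At the other points, $P=I_d-(1-\delta)nn^\top$ and $\nabla U=\nabla V/2+sn$, where $0\le s\le\bar s$ and $\bar s$ does not depend on $\delta$. The cross terms cancel, and \eqref{eq:angle} gives
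$$\Ham_U=\big\langle sn+\tfrac12\nabla V,\,P\big(sn-\tfrac12\nabla V\big)\big\rangle=\delta s^2-\tfrac14\langle\nabla V,P\nabla V\rangle\le\delta\bar s^2-\tfrac14c_1 .$$
Fix $\delta$ such that $\delta\bar s^2\le c_1/8$. Then
\begin{equation}\label{eq:trap}
\Ham_U\le-c_0|\nabla V|^2\quad\text{a.e.\ on }K .
\end{equation}

\subsection{Proof of Theorem \ref{thm:sharp}(a)}

\begin{proof}
The assumption on $A$ reads $\theta>D+1$.

$\bullet$ \emph{Entering the trap.} We claim that, from any point of a fixed compact set and for small $\rho$, $X$ reaches $\B(m,\rho)$ in bounded time with probability at least $e^{-D/\eps}$.

By Lemma \ref{lem:graph}(c), $X$ first reaches $N_c$ for some local minimum $c$. If $c\ne m$, take a shortest path of edges from $c$ to $m$. Since $d\ge2$, the local maximum $z$ is adjacent to a single component of $\{V<V(z)\}$. No polygon of the graph ends at $z$. So $z$ has exactly one edge, and the path avoids $z$.

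As $V$ decreases along polygons, those of the path do not enter $O_z$. A polygon that enters $O_m$ ends at $m$, so only the last one does, and it is travelled downwards. Lemma \ref{lem:graph}(b) thus applies to all edges but the last. Follow the last polygon, using Lemma \ref{lem:move} and Proposition \ref{prop:poly}, up to its first vertex in $O_m$ with $|y|^2\le3h/2$. This part stays away from $\Sigma_0$. From there, by Proposition \ref{prop:lyap}(a) and (b), with high probability $X$ reaches $\B(m,\rho)$ in bounded time.

The total probability is at least $\exp(-|\Cr|(\bar v+C\eta)/\eps)$. Taking $\eta$ small, after $\sigma$ has been fixed, proves the claim. By \eqref{eq:conf} and repeated attempts, with high probability $X$ visits $\B(m,\rho)$ during $[t-e^{(D+1)/\eps},\,t-\frac12e^{(D+1)/\eps}]$.

$\bullet$ \emph{Staying in the trap.} From that visit, apply Proposition \ref{prop:lyap}(c), using \eqref{eq:trap}, $u_0\le\bar v/2$, $S=e^{(D+1)/\eps}$ and $\eta=1/2$. By the choice of $u_1$, the probability of leaving $K$ before time $t$ is at most $2e^{-1/(2\eps)}$.

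$\bullet$ \emph{Concentration at $m$.} Let $q>0$ be small, and then let $\rho$ be small. The only local minimum in $K$ is $m$. By Lemma \ref{lem:graph}(c) with $C\eta<q$ and repeated attempts, with high probability $X$ visits $\B(m,\rho)$ during $[t-e^{q/\eps},t]$. Let $K_q$ be the component of $\{V\le V(m)+4q\}$ containing $m$. By Proposition \ref{prop:lyap}(c) with $U=V/2$ and $S=e^{q/\eps}$, with high probability $X$ then stays in $K_q$ until time $t$. The sets $K_q$ shrink to $\{m\}$ as $q\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}(b)}

\begin{proof}
We have $|\nabla\sigma|\le C/\dist(\cdot,\Cr)$, so $\sigma\in W^{1,p}_\loc$ for $p<d$. Use the rescaling of Section \ref{sec:tv}. Uniformly on bounded subsets of $\R^d\setminus\{0\}$,
$$\tilde\sigma^2(z)\to s(z)I_d,\qquad s(z)=F(Qz/|Qz|).$$
Suppose that $\dtv(X_t,\nu_{a(t)})\to0$. By \eqref{eq:laplace}, the law of $Z_u$ tends to $\pi=\mathcal N(0,Q^{-1})$ in total variation, uniformly for $u\in[t,t+1]\cap\T$. By Lemma \ref{lem:red}(b), this remains true if the gradient noise is switched off at time $t$.

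Let $f\in C_c^\infty(\R^d\setminus\{0\})$. Compute $\E f(Z_{t+1})-\E f(Z_t)$ by It\^o's formula, or by Taylor's formula at each step of the scheme, and let $t\to\infty$. We obtain
$$\int s(z)\big(\Delta f(z)-\langle Qz,\nabla f(z)\rangle\big)\,\pi(dz)=0 .$$
The operator in brackets is symmetric for $\pi$, so $\Delta s=\langle Qz,\nabla s\rangle$ outside the origin. The left side is homogeneous of degree $-2$ and the right side of degree $0$, so both vanish. The restriction of $s$ to $\Sp$ is then harmonic, hence constant. This contradicts the assumption on $F$.
\end{proof}

\appendix

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:red}}\label{app:red}

\begin{proof}
(a) The drift of $V(Y)$ is at most $-\lambda|\nabla V|^2+C(1+|\nabla V|)\le-c_0V+C$. For the scheme, Taylor's formula gives the same bound for one step, multiplied by $\gamma$, with an additional term $C\gamma^2(1+V)$. This term is absorbed once $\gamma$ is small, and the finitely many earlier steps have finite second moments.

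(b) The observation that centred gradient noise is hidden by the Gaussian increment also underlies \cite{dnr}. After an affine change of variable, step $n+1$ from $x\in K$ is $\xi+u$ with gradient noise and $\xi$ without, where
$$\xi\sim\mathcal N(0,I_d),\qquad u=\sqrt{\gamma_{n+1}}\,a(\Gamma_n)^{-1}\sigma(x)^{-1}\zeta_{n+1}(x).$$
We have $\E|u|^4\le e_n:=C\gamma_{n+1}^2\log^2(\Gamma_n+e)$, and $\sum e_n<\infty$ by \eqref{eq:Hg}. Replacing $u$ by $u'=u\mathbf 1_{|u|\le1}$ alters this step with probability at most $e_n$. Since $\E u=0$, we have $|\E u'|\le\E|u|^2\le\sqrt{e_n}$. If $u''$ is an independent copy of $u'$, the $\chi^2$-divergence of $\xi+u'$ from $\xi$ equals
$$\E e^{\langle u',u''\rangle}-1\le|\E u'|^2+\E\langle u',u''\rangle^2\le2e_n .$$
It dominates the relative entropy. The chain rule and Pinsker's inequality bound the distance between the two stopped sequences by $C(\sum_{\Gamma_n\ge s}e_n)^{1/2}$, which tends to $0$.
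\end{proof}

\subsection{Proof of Lemma \ref{lem:ito}}\label{app:ito}

\begin{proof}
(a) Let $y_s=1-|Z_s-\psi(s)|^2$. While $y_s>0$, the drift of $y_s^2$ is at least
$$\frac4M(1-y_s)-Cy_s\ge-C'y_s^2 .$$
So $e^{C's}y_s^2$, stopped when $y$ vanishes, is a submartingale starting from $1$. Since $y_s^2\le1$ up to that time, $y$ stays positive on $[0,S]$ with probability at least $e^{-C'S}$.

(b) We use a Gaussian supersolution of the kind employed in \cite{at}. Take $z=0$ and set
$$w(u,x)=\varsigma^{-\kappa_0}e^{-|x|^2/(4M\varsigma)},\qquad\varsigma=s-u+r^2,\qquad\kappa_0=\frac{d}{4M^2}.$$
At $x=Z_u$, the drift of $w(u,Z_u)$ divided by $w$ is
$$\frac{\kappa_0}{\varsigma}-\frac{|x|^2}{4M\varsigma^2}-\frac{\operatorname{Tr}(\alpha\alpha^\top)}{4M\varsigma}+\frac{|\alpha^\top x|^2}{8M^2\varsigma^2}-\frac{\langle\beta,x\rangle}{2M\varsigma}\le-\frac{|x|^2}{8M\varsigma^2}+\frac{|x|}{2\varsigma}\le\frac M2 .$$
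Hence $\E w(s,Z_s)\le Cs^{-\kappa_0}$. On the other hand, $w(s,x)\ge c_0r^{-2\kappa_0}$ for $|x|\le r$.

(c) Krylov's estimate \cite[Section 2.3]{krylov} states that, under the assumptions of the lemma and for every Borel $F\ge0$,
\begin{equation}\label{eq:krylov}
\E\int_0^SF(s,Z_s)ds\le C(d,M,S)\,\|F\|_{L^{d+1}([0,S]\times\R^d)}.
\end{equation}
The function $f=\mathbf 1_B|\tilde\sigma-\tilde\sigma_B|^2$ satisfies $\|f\|_{L^{d+1}}^{d+1}\le CR^d\osc(\tilde\sigma,B)$. This settles the first case.

A discrete version of \eqref{eq:krylov} for constant steps is due to Zhang \cite{zhang}. For variable steps $h_k=s_{k+1}-s_k$ we argue directly. Given $\F_{s_k}$, the density of $Z_{s_{k+1}}$ is at most $Cg_{Ch_k}(\cdot-Z_{s_k})$. For $s\in[s_k,s_{k+1}]$, we have $|Z_s-Z_{s_k}|\le C\sqrt{h_k}$ with conditional probability at least $1/2$. On that event the preceding bound is at most $C'g_{2Ch_k}(\cdot-Z_s)$. Therefore
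$$h_{k+1}\E f(Z_{s_{k+1}})\le h_k\E f(Z_{s_{k+1}})\le2C'\,\E\int_{s_k}^{s_{k+1}}(f*g_{2Ch_k})(Z_s)\,ds .$$
Sum over the $k$ with $s_{k+1}\le S$ and apply \eqref{eq:krylov}, noting that convolution with $g_h$ does not increase the $L^{d+1}$ norm.
\end{proof}

\end{document}
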